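# Characterising the Optimal Precision-Recall Trade-off of Lipschitz Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model that pushes a Gaussian through a Lipschitz map cannot cover separated modes without generating samples between them. Known bounds on this loss are not sharp and do not capture the role of the latent dimension. In this paper, we determine the loss exactly in high dimension. Let the generator be $L$-Lipschitz with latent dimension $d$, and let the modes be at least $\Delta$ apart. We show that the masses $q_i$ given to the modes obey a Kraft-type inequality,
$$\sum_i q_i\exp\Big(\tfrac{\Delta}{L}\sqrt{\tfrac d2\big(q_i^{-2/d}-1\big)}\Big)\le 1,$$
and that this is the only constraint for equidistant point modes. Both statements hold up to an $\ell_1$ error that vanishes as $d$ and $L/\Delta$ grow, uniformly in the number of modes. We deduce the optimal precision-recall curve and the minimum of every bounded $f$-divergence, for arbitrary mode weights. The same argument gives the sharp high-dimensional asymptotics of Kelvin's foam problem, for arbitrary cells and for both thin and thick walls.

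## 1. Introduction

Normalizing Flows and Generative Adversarial Networks produce a sample by applying a neural network to a Gaussian vector. When the target has separated modes, a Lipschitz network that covers them also places mass between them. It must therefore give up some precision, by producing outliers, or some recall, by dropping modes.

Verine et al. (2023) showed that each point of the precision-recall curve is measured by an $f$-divergence, the PR-divergence, and trained flows to minimise it. Their method lets the user ask for a trade-off, but it does not say which trade-offs exist. Tanielian et al. (2020) bounded the precision from above, and noted that a sharp bound would require an extension of the honeycomb theorem. Issenhuth et al. (2023) obtained bounds when the number of modes $m$ is at most $d+1$, and left open the case of more modes. We therefore start from a geometric problem.

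**Question 1.** *Which masses can an $L$-Lipschitz generator with latent dimension $d$ put on $m$ separated modes?*

These masses control both precision and recall, so they also limit what any training procedure can reach.

**Question 2.** *What is the best precision-recall trade-off of such a generator, and which modes does a given training objective keep?*

We answer both questions when $d$ and $L/\Delta$ are large. There is no restriction on $m$, which may be exponential in $d$ or larger.

- We characterise the achievable masses by one explicit inequality (Theorem 4.2).
- We deduce the achievable precision-recall curves for arbitrary mode weights (Theorem 5.1), their envelope (Corollary 5.2), and the minimum of every bounded $f$-divergence (Corollary 5.3).
- We show that a partition of $\mathbb R^d$ into unit volumes needs wall area $(1+o(1))\sqrt{\pi e d}$ per cell, which is $\sqrt2$ times the isoperimetric bound. With walls of thickness $x/\sqrt{\pi ed}$, the largest fraction of space left for the cells tends to $e^{-x}$ (Theorem 4.3).

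The proof does not identify an optimal partition and uses no regularity theory. It finds a scale at which almost all cells behave like half-spaces, and moves the cells towards each other at that scale.

**Notation:** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\Phi$ for the normal distribution function, $P$ for the target and $\widehat P$ for the generated distribution. Sets are Borel, and logarithms are natural. Sets are *$\varepsilon$-separated* if their pairwise distances are at least $\varepsilon$. Inequalities between vectors are coordinatewise.

## 2. Related works

Limits of Lipschitz generators were obtained by Tanielian et al. (2020), Verine et al. (2021) and Salmona et al. (2022). With $\varepsilon=\Delta/L$ and $m$ balanced modes, Tanielian et al. use Gaussian isoperimetry to bound the precision asymptotically by $\exp(-\varepsilon^2/8-\varepsilon\sqrt{(\log m)/2})$. For $m\le d$ equidistant modes and small $\varepsilon$, Issenhuth et al. (2023) place the optimal loss of precision between multiples of $\varepsilon\sqrt{\log m}$ and $\varepsilon\sqrt{m\log m}$. We find that the optimal precision is $\exp(-\varepsilon\sqrt{d(m^{2/d}-1)/2})+o(1)$.

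For walls of zero thickness, Schechtman (2012) found the order of the least Gaussian perimeter of $m\le d$ equal cells. The multi-bubble theorem of Milman and Neeman (2022) gives the exact minimum for $m\le d+1$. Its bound does not depend on $d$, and we do not use it. In Euclidean space, foams of area $O(\sqrt d)$ are known (Kindler et al., 2008). The closest work to Theorem 4.3 is that of Novaga and Song (2026), who study high-dimensional parallelohedra by weighting a lattice tiling with a Gaussian and applying the multi-bubble theorem. Our use of Gaussian weights is in the same spirit, and we claim no priority for lattice tilings with thin walls.

Several of our tools come from elsewhere. The factor $\sqrt2$ has the same source as in the sphere-packing bound of Blichfeldt (1929). Using one vector field per cell recalls the paired calibrations of Lawlor and Morgan (1994). We differentiate a norm with a varying exponent as in Gross (1975), and we condition on a bad event as in Tyagi and Watanabe (2020). Our construction is the Poisson representation of Li and El Gamal (2018) for a Gaussian channel, analysed as in Li and Anantharam (2021). Its cells form the Gaussian-Voronoi tessellation of Gusakova et al. (2022).

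## 3. Background

### 3.1 Lipschitz generators and separated modes

A *generator* is an $L$-Lipschitz map $G$ from $\mathbb R^d$ to a Euclidean space, and $\widehat P$ is the image of $\gamma$ under $G$. For a Normalizing Flow, $G$ is the inverse of the flow.

We consider targets $P=\sum_{i=1}^m p_iP_i$ with weights $p_1\ge\dots\ge p_m>0$, where the distributions $P_i$ are carried by $\Delta$-separated sets $S_i$. Throughout, $\varepsilon=\Delta/L$. The target is *equidistant* if the $P_i$ are point masses at mutual distance exactly $\Delta$.

**Definition 3.1 (Realisable masses).** A vector $q\in[0,1]^m$ is *realisable* if there are $\varepsilon$-separated sets $A_1,\dots,A_m\subseteq\mathbb R^d$ with $\gamma(A_i)=q_i$.

For any generator, the sets $G^{-1}(S_i)$ show that $(\widehat P(S_i))_i$ is realisable. Conversely, let $q$ be realisable and let the target be equidistant. The map sending $A_i$ to the $i$-th mode is $L$-Lipschitz. By Kirszbraun's theorem (Federer, 1969, 2.10.43), it extends to a generator with $\widehat P(S_i)\ge q_i$.

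### 3.2 Precision-recall curves and $f$-divergences

The precision-recall curve (Sajjadi et al., 2018; Simon et al., 2019) consists of the pairs
$$\alpha_\lambda(P\Vert\widehat P)=\int\min(\lambda\,dP,\,d\widehat P),\qquad \beta_\lambda=\alpha_\lambda/\lambda,\qquad\lambda>0 .$$
The PR-divergence of Verine et al. (2023) equals $\min(1,\lambda)-\alpha_\lambda$. Every $f$-divergence is a mixture of these (Liese and Vajda, 2006; Verine et al., 2023):
$$D_f(P\Vert\widehat P)=\int_0^\infty\big(\min(1,\lambda)-\alpha_\lambda(P\Vert\widehat P)\big)\,d\mu_f(\lambda).\tag{1}$$
Here $\mu_f$ is a positive measure, with density $\lambda^{-3}f''(1/\lambda)$ when $f$ is smooth. The divergence is *bounded* if $\int\min(1,\lambda)\,d\mu_f<\infty$. This covers the PR-divergences, total variation, Hellinger and Jensen-Shannon.

## 4. Mode coverage as a Kraft inequality

In this section, we answer Question 1. All proofs are in Appendix A.

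### 4.1 The realisable masses

**Definition 4.1 (Cost and Kraft region).** The *cost* of a mass $q\in(0,1]$ is
$$\kappa(q)=\varepsilon\sqrt{\tfrac d2\big(q^{-2/d}-1\big)}.$$
The *Kraft region* is
$$\mathcal K=\Big\{q\in[0,1]^m:\ \sum_{i:\,q_i>0}q_i\,e^{\kappa(q_i)}\le1\Big\}.$$

**Theorem 4.2 (Kraft inequality for Lipschitz generators).** *For every $\eta>0$ there is $N$ such that the following holds for all $d\ge N$, all $\varepsilon\le1/N$ and all $m$.*

1. *If $q$ is realisable, there is $q'\in\mathcal K$ with $q'\le q$ and $\|q-q'\|_1\le\eta$.*
2. *If $q\in\mathcal K$, there is a realisable $q'\le q$ with $\|q-q'\|_1\le\eta$.*

As in Kraft's inequality for prefix codes, each item consumes a share of a common space, and any shares that sum to at most one can be realised. A mode of mass $q$ consumes $qe^{\kappa(q)}$ of the latent space. The excess over $q$ is spent on outliers.

The formula has a simple heuristic reading. A small spherical cap of mass $q$ on the sphere of radius $\sqrt d$ has surface-to-mass ratio about $\sqrt{d(q^{-2/d}-1)}$. Giving each cell a private margin of $\varepsilon/2$ would therefore cost $\kappa(q)/\sqrt2$. The theorem says that the effective margin is $\varepsilon/\sqrt2$. The reason is that neighbouring cells typically lie in nearly orthogonal directions, so both can advance by almost $\varepsilon/\sqrt2$ without meeting.

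### 4.2 Relation with Kelvin's problem

When the cells are very small, the Gaussian is locally flat and we recover a classical problem. Let $Q_R=[-R,R]^d$, and write $|\cdot|$ for volume. The *upper density* of a set $A$ is $\limsup_{R\to\infty}|A\cap Q_R|/|Q_R|$.

A *foam* is a closed set $\Sigma\subseteq\mathbb R^d$, locally covered by finitely many Lipschitz images of $[0,1]^{d-1}$, such that every component of its complement has volume at most one. Its *wall density* is $\liminf_{R\to\infty}\mathcal H^{d-1}(\Sigma\cap Q_R)/|Q_R|$. No periodicity or convexity is assumed.

**Theorem 4.3 (Kelvin's problem in high dimension).** *Let $c_d=\sqrt{\pi ed}$ and let $d\to\infty$.*

1. *Fix $x>0$. Over all $(x/c_d)$-separated families of sets of volume at most one, the supremum of the upper density of the union tends to $e^{-x}$.*
2. *The infimum of the wall density over all foams is $(1+o(1))c_d$. The same holds if the components must be grouped into cells of volume exactly one.*

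Applying the isoperimetric inequality to each cell gives only $(1+o(1))c_d/\sqrt2$.

## 5. Optimal precision-recall trade-offs

In this section, we answer Question 2.

### 5.1 The achievable curves

Once the target is fixed, the constraint becomes linear. Define
$$\mathcal K_p=\Big\{q\ge0:\ \sum_iq_i\,e^{\kappa(p_i)}\le1\Big\},\qquad a_\lambda(q)=\sum_i\min(\lambda p_i,q_i).$$

**Theorem 5.1 (Achievable precision-recall curves).** *For all $\eta>0$ and $\Lambda\ge1$ there is $N$ such that the following holds for $d\ge N$, $\varepsilon\le1/N$, and all $m$ and $p$.*

1. *For every target with $\Delta$-separated modes and every generator, there is $q\in\mathcal K_p$ with $\alpha_\lambda(P\Vert\widehat P)\le a_\lambda(q)+\eta$ for all $\lambda\le\Lambda$.*
2. *For an equidistant target and every $q\in\mathcal K_p$, some generator has $\alpha_\lambda(P\Vert\widehat P)\ge a_\lambda(q)-\eta$ for all $\lambda$.*
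3. *For every $q\in\mathcal K_p$, the flow $G(z)=Lz$ attains the same lower bound on some target that has a density and has $\Delta$-separated modes of weights $p$.*

Part 3 shows that part 1 cannot be improved by assuming densities or invertibility.

In the two corollaries below, $o(1)$ refers to $d\to\infty$ and $\varepsilon\to0$, uniformly in $m$ and $p$. We state them for equidistant targets. No other target with the same weights and separation allows asymptotically better values.

Let $C$ be the piecewise linear function on $[0,1]$ with
$$C(p_1+\dots+p_k)=\sum_{i\le k}p_i\,e^{\kappa(p_i)},\qquad 0\le k\le m .$$

**Corollary 5.2 (Optimal frontier).** *For each fixed $\lambda>0$,*
$$\sup_G\alpha_\lambda(P\Vert\widehat P)=\lambda\max\{\beta\in[0,1]:\ \lambda\,C(\beta)\le1\}+o(1).$$

The limiting frontier is thus the curve $\alpha=\beta/C(\beta)$. An asymptotically optimal generator gives mass $\lambda p_i$ to the heaviest modes until the latent space is used up, and drops the others.

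### 5.2 The trade-off selected by an $f$-divergence

For $q\in\mathcal K_p$, let $D_f(p\Vert q)$ be the divergence between the vectors $(p,0)$ and $(q,1-\sum_iq_i)$.

**Corollary 5.3 (Minimum of an $f$-divergence).** *For each bounded $f$-divergence,*
$$\inf_GD_f(P\Vert\widehat P)=\min_{q\in\mathcal K_p}D_f(p\Vert q)+o(1).$$
*For $f(u)=1-u^\theta$ with $0<\theta<1$, the minimum equals $1-\big(\sum_ip_ie^{-\kappa(p_i)(1-\theta)/\theta}\big)^\theta$. It is attained at $q_i\propto p_i\,e^{-\kappa(p_i)/\theta}$.*

The order $\theta$ acts as a temperature on the costs. Near the forward KL end, $\theta\to1$, mode $i$ receives a share $p_i$ of the latent space and pays its own cost. Near the reverse KL end, $\theta\to0$, the mass concentrates on the cheapest modes, which are the heaviest.

## 6. Practical considerations

### 6.1 Choosing the latent dimension

Take $m$ equidistant modes of equal weight and fix $\alpha\in(0,1)$. As $m,d\to\infty$, the Lipschitz constant needed to approach precision $\alpha$ at full recall is
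$$L=(1+o(1))\,\frac{\Delta}{\log(1/\alpha)}\sqrt{\tfrac d2\big(m^{2/d}-1\big)} .$$
The transition occurs at $d\asymp\log m$, far below $d=m-1$. Compared with an unlimited latent dimension, $d=2\log m$ increases $L$ by a factor of about $1.31$, and $d=\frac12\log m$ increases it by about $3.66$.

### 6.2 When is there a trade-off?

For equal weights, the single vector $q_i=e^{-\kappa(1/m)}/m$ maximises $a_\lambda$ for every $\lambda$. Dropping a fixed fraction of the modes then buys no precision in the limit.

A trade-off appears when the weights span many orders of magnitude. For Zipf weights $p_i\propto1/i$, the mode at cumulative weight $u$ has $\log(1/p_i)=u\log m+O(\log\log m)$. If $m\to\infty$ with $\log m=O(d)$ and $\kappa(1/m)$ bounded, then $C(\beta)=\int_0^\beta e^{\kappa(m^{-u})}du+o(1)$.

## 7. Conclusion

In high dimension, a single inequality describes which masses a Lipschitz generator can give to separated modes. It determines the optimal precision-recall curve, the modes favoured by each bounded divergence, and the latent dimension that is needed.

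The results are asymptotic, and the threshold $N$ given by our proof is far too large for numerical use. They concern what generators can represent, and do not show that training finds the optimum. For modes at unequal distances, the bounds remain valid with the smallest distance but need not be attained.

## Appendix A. Proofs

### A.1 Standard facts

Facts (F1)–(F3) can be found in Bakry et al. (2014).

**(F1)** The open $r$-neighbourhood of a set $A$ has Gaussian measure at least $\Phi(\Phi^{-1}(\gamma(A))+r)$.

**(F2)** A $1$-Lipschitz function $\psi$ of a standard Gaussian vector has variance at most $1$, and $\mathbb Ee^{a(\psi-\mathbb E\psi)}\le e^{a^2/2}$.

**(F3)** For bounded $u\ge0$, let $u_\tau(y)=\int u(e^{-\tau}y+\sqrt{1-e^{-2\tau}}\,w)\,d\gamma(w)$. For $\tau>0$ and $a>1$,
$$\frac d{d\tau}\int u_\tau^a\,d\gamma=-a(a-1)\int u_\tau^{a-2}|\nabla u_\tau|^2d\gamma,\qquad\frac d{d\tau}\int u_\tau\log u_\tau\,d\gamma=-\int\frac{|\nabla u_\tau|^2}{u_\tau}d\gamma .$$

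**(F4)** Stam's inequality (1959) says that a density with differential entropy $h$ has Fisher information at least $2\pi ed\,e^{-2h/d}$. For a probability measure $\nu=u\gamma$ with $\sigma=\frac1d\int|z|^2d\nu-1$, it reads
$$\int\frac{|\nabla u|^2}{u}d\gamma\ \ge\ d\big(e^{2\mathrm{KL}(\nu\Vert\gamma)/d-\sigma}-1+\sigma\big).$$

We also use that the cost is insensitive to constant factors. If $q\le\Lambda q'$ with $\Lambda\ge1$, the definition gives
$$\kappa(q')^2\le\kappa(q)^2+\big(\varepsilon^2d/2+\kappa(q)^2\big)\big(\Lambda^{2/d}-1\big).\tag{2}$$
So $\kappa(q')\le\kappa(q)+o(1)$ as $d\to\infty$ and $\varepsilon\to0$, provided $\Lambda$ and $\kappa(q)$ stay bounded.

### A.2 Proof of Theorem 4.2, part 1

We prove a finer statement with an extra parameter $s$. Theorem 4.2 needs only $s=1$, while thin foams need small $s$.

**Proposition A.1.** *For every $\eta\in(0,\frac12)$ there is $N$ with the following property. Let $d\ge N$, $0<s\le1$ and $\varepsilon\le s/N$. Let $q$ be realisable, with positive entries and $\sum_iq_i\ge1-s$. Put $\bar\kappa_i=\min(\kappa(q_i),s/\eta)$ if $\kappa(q_i)\ge\eta s$, and $\bar\kappa_i=0$ otherwise. Then there is $0\le q'\le q$ with $\|q-q'\|_1\le\eta$ and*
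$$\sum_iq_i+\sum_iq_i'\big(e^{(1-\eta)\bar\kappa_i}-1\big)\le1+\eta s.\tag{3}$$

#### Gaussian windows

Let $A_1,\dots,A_m$ realise $q$. For a scale $T\ge2$, set $t=T\varepsilon^2/s^2$ and assume $t<1$. Let $Y,W$ be independent standard Gaussian vectors, and put $Z=\sqrt{1-t}\,Y+\sqrt t\,W$. In the *window* $Y=y$, the cells are
$$A_i^y=\{w:\sqrt{1-t}\,y+\sqrt t\,w\in A_i\}.$$
They are $(s/\sqrt T)$-separated. Define their mass, depth and barycentre by
$$u_i(y)=\gamma(A_i^y),\qquad g_i=\sqrt{2\log(1/u_i)},\qquad b_i=\frac1{u_i}\int_{A_i^y}w\,d\gamma(w).$$
Let $v_i=b_i/|b_i|$, or a fixed unit vector if $b_i=0$.

Jensen's inequality gives $e^{|b_i|^2}\le u_i^{-1}\int e^{\langle b_i,w\rangle}d\gamma=e^{(g_i^2+|b_i|^2)/2}$. Together with differentiation of the Gaussian kernel, this yields
$$|b_i|\le g_i,\qquad\nabla u_i=\sqrt{\tfrac{1-t}t}\,u_ib_i,\qquad|\nabla g_i|\le t^{-1/2}.\tag{4}$$

Let $I$ be the index with $Z\in A_I$, when there is one. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation restricted to this event, without renormalisation. We abbreviate $g_I(Y),b_I(Y),v_I(Y)$ to $g,b,v$.

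The first lemma finds a scale at which $|b|\le g$ is nearly an equality, as it is for a distant half-space.

**Lemma A.2 (A good scale).** *Let $\delta>0$, $T_0\ge2$ and $T_1=T_0e^{4/\delta}$, with $T_1\varepsilon^2<s^2$. For some $T\in[T_0,T_1]$,*
$$\mathbb E^*\big[e^{-g^2/(2T)}(g^2-|b|^2)\big]\le\delta T .$$

*Proof.* Let $F(T)=\sum_i\mathbb E\,u_i(Y)^{1+1/T}$, which lies in $[0,1]$. Apply (F3) with $e^{-2\tau}=1-t$, use (4), and also differentiate the exponent. This gives
$$TF'(T)=\frac1{2T}\mathbb E^*\big[e^{-g^2/(2T)}(g^2-|b|^2)\big]-\frac1{2T^2}\mathbb E^*\big[e^{-g^2/(2T)}|b|^2\big].$$
The subtracted term is at most $1/T$, since $|b|\le g$ and $xe^{-x}\le1$. Hence the first term has integral at most $1+1/T_0\le2$ against $dT/T$ on $[T_0,T_1]$. This interval has logarithmic length $4/\delta$, so the first term is at most $\delta/2$ somewhere. ∎

The second lemma is where the latent dimension enters.

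**Lemma A.3 (Costly cells are deep).** *Fix $\xi\in(0,1)$, $k>0$ and $T_1$. If $d$ and $s/\varepsilon$ are large enough in terms of these three numbers, then for all $T\in[2,T_1]$,*
$$\mathbb P^*\big(\kappa(q_I)\ge ks,\ \ g<(1-\xi)k\sqrt{2T}\big)\le\frac{10}{\xi^2k^2T}.$$

*Proof.* Put $H=k^2T$. We may assume $\xi^2H\ge10$. Let $\mathcal E$ be the set of points $z$ that lie in a cell of cost at least $ks$ and satisfy
$$\mathbb E[g^2\mid Z=z]\le2(1-\xi/2)^2H .$$

Given $Z=z$, we have $Y=\sqrt{1-t}\,z+\sqrt t\,W'$ with $W'$ standard Gaussian. By (4) and (F2), the conditional variance of $g$ is at most $1$. So if $z$ lies in a cell of cost at least $ks$ but not in $\mathcal E$, the conditional mean of $g$ is at least $(1-\xi/2)\sqrt{2H}-1$. By Chebyshev's inequality, such points contribute at most $8/(\xi^2H)$ to the probability in the statement.

It remains to show that $\omega:=\gamma(\mathcal E)\le e^{-\xi H/2}$, which is at most $2/(\xi^2H)$. Suppose not. For each $i$ with $\omega_i:=\gamma(\mathcal E\cap A_i)>0$, let $\nu_{i,\tau}$ have density $(\mathbf 1_{\mathcal E\cap A_i})_\tau/\omega_i$ with respect to $\gamma$. Set
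$$D(\tau)=\sum_i\frac{\omega_i}\omega\,\mathrm{KL}(\nu_{i,\tau}\Vert\gamma),\qquad e^{-2\tau_1}=1-t .$$
We bound the decrease of $D$ on $[0,\tau_1]$ from both sides.

Write $\tilde u_i=(\mathbf 1_{\mathcal E\cap A_i})_{\tau_1}$. Then
$$D(0)-D(\tau_1)=\mathbb E\Big[\frac{g^2}2+\log\frac{u_I(Y)}{\tilde u_I(Y)}\ \Big|\ Z\in\mathcal E\Big].$$
The conditional mean of $u_I/\tilde u_I$ is at most $\omega^{-1}\sum_i\int u_i\,d\gamma\le1/\omega$. By Jensen's inequality,
$$D(0)-D(\tau_1)\le(1-\xi/2)^2H+\log(1/\omega)\le(1-\xi/4)H.\tag{5}$$

For the other side, put $J=2H/t=2k^2s^2/\varepsilon^2$. A cell of cost at least $ks$ has $\log(1/q_i)\ge D_*:=\frac d2\log(1+J/d)$. Thus $D(0)\ge D_*$. Since $D$ is nonincreasing, (5) gives $D(\tau)\ge D_*-H$ on $[0,\tau_1]$.

The average of the parameter $\sigma$ of (F4) over the measures $\nu_{i,\tau}$ is $e^{-2\tau}\sigma_0$, where $\sigma_0=\mathbb E[|Z|^2/d-1\mid Z\in\mathcal E]$. By Cauchy-Schwarz, $|\sigma_0|\le\sqrt{2/(d\omega)}$. The right side of (F4) is jointly convex in $(\mathrm{KL},\sigma)$, and $e^{x-\sigma}-1+\sigma\ge(1-\sigma)(e^x-1)$. Therefore
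$$-D'(\tau)\ge(1-|\sigma_0|)\big((d+J)e^{-2H/d}-d\big)\ge(1-|\sigma_0|)\,J\,(1-2H/d-t).$$
As $\tau_1\ge t/2$, we obtain
$$D(0)-D(\tau_1)\ge(1-|\sigma_0|)(1-2H/d-t)\,H .$$
Both $H$ and $1/\omega$ are bounded in terms of $k$ and $T_1$. So this contradicts (5) when $d$ and $s/\varepsilon$ are large. ∎

#### Moving the cells

Fix the constants
$$\xi=\eta/4,\qquad K=20/\eta,\qquad\zeta=\xi\eta^2/(32K).$$
In a given window, call $i$ *active* if $\eta\sqrt T\le g_i\le K\sqrt T$.

**Lemma A.4 (The factor $\sqrt2$).** *Assume $\zeta\sqrt T\ge3$, and put $r=(1-\xi)s/\sqrt{2T}$. In each window there is a set $\mathcal B$ with $\gamma(\mathcal B)\le e^{-\xi\eta^2T/8}$ such that the sets*
$$\Gamma_i=\{w:\langle w,v_i\rangle\ge g_i-\zeta\sqrt T\}\setminus\mathcal B$$
*satisfy*
$$\sum_iu_i+\sum_{i\text{ active}}\gamma(A_i^y\cap\Gamma_i)\big(e^{(1-\xi)rg_i}-1\big)\le\frac1{1-r}.\tag{6}$$

*Proof.* For active $i$, put
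$$\ell_i=g_i-2\zeta\sqrt T,\qquad H_i=\{w:\langle w,v_i\rangle\ge\ell_i\}.$$
Then $\ell_i\ge(1-\xi)g_i\ge\eta\sqrt T/2$ and $\ell_i^2\ge g_i^2-4\zeta KT$. Let $\mathcal B$ be the union of the sets $H_i\cap H_j$ over active pairs with $\langle v_i,v_j\rangle<-\xi$.

For such a pair, Markov's inequality applied to $\exp\langle w,\ell_iv_i+\ell_jv_j\rangle$ gives
$$\gamma(H_i\cap H_j)\le e^{-(\ell_i^2+\ell_j^2)/2-\xi\ell_i\ell_j}\le u_iu_j\,e^{4\zeta KT-\xi\eta^2T/4}=u_iu_j\,e^{-\xi\eta^2T/8}.$$
Since $\sum_iu_i\le1$, summing over pairs bounds $\gamma(\mathcal B)$.

Let $\chi_i=\max(0,1-\operatorname{dist}(\cdot,\Gamma_i))$. We take $\chi_i=0$ if $i$ is inactive or $\Gamma_i$ is empty. Define
$$M_i(w)=w-r\chi_i(w)v_i .$$
We claim that the sets $M_i(A_i^y)$ are disjoint. Suppose that $M_i(w)=M_j(w')$, with $w\in A_i^y$, $w'\in A_j^y$ and $i\ne j$. Then
$$w-w'=r\big(\chi_i(w)v_i-\chi_j(w')v_j\big),$$
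so $|w-w'|\le2r\le1$.

If both cutoffs are positive, there is a point of $\Gamma_i$ within distance $3$ of $\Gamma_j$. Since $\zeta\sqrt T\ge3$, this point lies in $H_i\cap H_j$. It is not in $\mathcal B$, so $\langle v_i,v_j\rangle\ge-\xi$. If one cutoff vanishes, then $|w-w'|\le r$. In both cases
$$|w-w'|\le r\sqrt{2+2\xi}<s/\sqrt T,$$
which contradicts the separation. This proves the claim.

Each $M_i$ is bi-Lipschitz, with Jacobian $1-r\langle\nabla\chi_i,v_i\rangle\ge1-r$ almost everywhere. Where $\chi_i>0$, we have $\langle w,v_i\rangle\ge\ell_i+2$. There $M_i$ multiplies the Gaussian density by
$$\exp\big(r\chi_i(\langle w,v_i\rangle-r\chi_i/2)\big)\ge e^{r\chi_i\ell_i}.$$
The multiplier is thus at least $1$ everywhere, and at least $e^{(1-\xi)rg_i}$ on $\Gamma_i$. Changing variables in $\sum_i\gamma(M_i(A_i^y))\le1$ gives (6). ∎

#### Proof of Proposition A.1

We choose the remaining parameters in the following order.

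- A finite set $\mathcal G\subset[\eta,1/\eta]$ that meets $[(1-\xi)k,k]$ for every $k\in[\eta,1/\eta]$.
- A number $\delta>0$ with $\sqrt\delta\,e^{K^2/4}\le\zeta\eta/10$.
- A number $T_0$, large in terms of $\eta$, and $T_1=T_0e^{4/\delta}$.
- A number $N>\sqrt{T_1}$ so large that Lemma A.3 applies to every $k\in\mathcal G$.

Let $T$ be given by Lemma A.2. We show that each of four bad events has probability at most $\eta/5$.

*(a) $g<(1-\xi)^2(\bar\kappa_I/s)\sqrt{2T}$.* By Lemma A.3 and a union bound over $\mathcal G$, this has probability at most $10|\mathcal G|/(\xi^2\eta^2T_0)\le\eta/5$.

*(b) $g>K\sqrt T$.* In each window, the open neighbourhoods of radius $r'=s/(2\sqrt T)$ of the cells are disjoint. We have $(\log\Phi)'(x)\ge-x$, and $|\Phi^{-1}(u_i)|-1\ge g_i/2$ once $g_i$ exceeds an absolute constant. By (F1), the neighbourhood of a cell with $g_i>K\sqrt T$ has measure at least $u_ie^{r'g_i/2}\ge u_i(1+sK/4)$. Averaging over windows gives
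$$\sum_iq_i+\frac{sK}4\,\mathbb P^*(g>K\sqrt T)\le1 .$$
Since $\sum_iq_i\ge1-s$, the probability is at most $4/K=\eta/5$.

*(c) $g\le K\sqrt T$ and $\langle W,v\rangle<g-\zeta\sqrt T$.* Given $Y$ and $I$, the probability that $\langle W,v\rangle>g+x$ is at most $e^{g^2/2-(g+x)^2/2}\le e^{-x^2/2}$. So $(\langle W,v\rangle-g)_+$ has conditional mean at most $2$. Since $\langle W,v\rangle$ has conditional mean $|b|$,
$$\mathbb E\big[(g-\langle W,v\rangle)_+\mid Y,I\big]\le g-|b|+2 .$$
Moreover $(g-|b|)^2\le g^2-|b|^2$. Lemma A.2 and Cauchy-Schwarz then give
$$\mathbb E^*\big[(g-|b|)\mathbf 1_{g\le K\sqrt T}\big]\le\sqrt{\delta T}\,e^{K^2/4}.$$
By Markov's inequality, (c) has probability at most $\eta/10+2/(\zeta\sqrt{T_0})\le\eta/5$.

*(d) $W\in\mathcal B$.* By Lemma A.4, this has probability at most $e^{-\xi\eta^2T_0/8}\le\eta/5$.

Let $q_i'$ be the probability that $I=i$ and no bad event occurs. Then $\|q-q'\|_1\le\eta$. On this event, if $\bar\kappa_i>0$, then $i$ is active because $(1-\xi)^2\sqrt2\ge1$. Furthermore $W\in A_i^Y\cap\Gamma_i$, and
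$$(1-\xi)rg\ge(1-\xi)^4\bar\kappa_i\ge(1-\eta)\bar\kappa_i .$$
Average (6) over $Y$. Since $1/(1-r)\le1+2r\le1+\eta s$, we obtain (3). ∎

#### End of the proof of part 1

Discard the zero entries of $q$ and apply Proposition A.1 with $s=1$. It gives
$$\sum_iq_i'e^{(1-\eta)\bar\kappa_i}\le1+\eta,\qquad\text{and hence}\qquad\sum_iq_i'\bar\kappa_i\le3 .$$
Set $q_i''=0$ if $q_i'<\eta q_i$ or $\kappa(q_i)>1/\eta$. This removes mass at most $4\eta$ from $q'$. For the other indices, set
$$q_i''=q_i'\exp\big((1-\eta)\bar\kappa_i-\kappa(q_i)-2\eta\big).$$
This removes at most $\sum_iq_i'(\eta\bar\kappa_i+3\eta)\le6\eta$.

For these indices $q_i''\ge\eta e^{-2}q_i$. By (2), $\kappa(q_i'')\le\kappa(q_i)+\eta$ when $N$ is large. Therefore $\sum_iq_i''e^{\kappa(q_i'')}\le e^{-\eta}(1+\eta)\le1$. We have found $q''\in\mathcal K$ with $q''\le q$ and $\|q-q''\|_1\le11\eta$, and $\eta$ is arbitrary. ∎

### A.3 Proof of Theorem 4.2, part 2

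For $j>0$, let $\varphi$ be the density of $\mathcal N(0,I_d/j)$. Let $(U_i,T_i)_i$ be a Poisson process with Lebesgue intensity on $\mathbb R^d\times(0,\infty)$. Define
$$f_i(z)=\log\big(\varphi(U_i-z)/T_i\big).$$
Each $f_i-f_k$ is affine, with gradient $j(U_i-U_k)$. On a compact set, the expected number of functions $f_i$ that exceed a given level is finite. So the cells $V_i=\{f_i=\max_kf_k\}$ almost surely form a locally finite polyhedral tessellation. Define their *cores* by
$$B_i=\big\{z:\ f_i(z)-f_k(z)\ge\tfrac{\varepsilon j}2|U_i-U_k|\ \text{ for all }k\big\}.$$
A ball of radius $\varepsilon/2$ centred in $B_i$ lies in $V_i$. Hence the cores are $\varepsilon$-separated.

**Lemma A.5 (Coverage of the cores).** *Put $x=\varepsilon\sqrt{dj/2}$. Every $z\in\mathbb R^d$ lies in a core with probability at least $e^{-x-x^2/(2d)}$. The centre $U_i$ of the cell containing $z$ has law $\mathcal N(z,I_d/j)$.*

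*Proof.* A point $(u',t')$ keeps $z$ out of the core of $(u,t)$ exactly when
$$t'<t\,e^{\varepsilon j|u-u'|/2}\,\varphi(u'-z)/\varphi(u-z).$$
This region has volume $t\psi(u)/\varphi(u-z)$, where $\psi(u)=\int e^{\varepsilon j|u-u'|/2}\varphi(u'-z)\,du'$. By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), the probability that $z$ lies in a core with centre in $du$ is
$$du\int_0^\infty e^{-t\psi(u)/\varphi(u-z)}dt=\frac{\varphi(u-z)}{\psi(u)}\,du .$$
Taking $\varepsilon=0$ proves the second claim. By Jensen's inequality, the total probability is at least $1/\mathbb E\exp(\varepsilon\sqrt{j/2}\,|W|)$, with $W$ standard Gaussian. The first claim follows from (F2) and $\mathbb E|W|\le\sqrt d$. ∎

*Making the pieces small.* Fix $x>0$ and put
$$j=\frac{2x^2}{\varepsilon^2d},\qquad q_*=(1+j)^{-d/2},\qquad H=\frac{dj}{1+j}.$$
Then $\kappa(q_*)=x$, and $H\ge\frac12\min(d,2x^2/\varepsilon^2)$ tends to infinity.

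Let $\bar\varphi(u)=\int\varphi(u-z)\,d\gamma(z)$, and define the *pieces*
$$B_i'=B_i\cap\big\{z:\ \varphi(U_i-z)\ge q_*^{-1}e^{-H^{2/3}}\bar\varphi(U_i)\big\}.$$
By Markov's inequality, $\gamma(B_i')\le q_*e^{H^{2/3}}$.

If $Z\sim\gamma$, the centre of its cell has the form $U=Z+W/\sqrt j$ with $W$ an independent standard Gaussian. Thus
$$\log\frac{\varphi(U-Z)}{\bar\varphi(U)}=\log\frac1{q_*}+\frac12\Big(\frac{|U|^2}{1+1/j}-|W|^2\Big).$$
The last term has mean $0$ and variance $H$. So passing from cores to pieces loses expected mass at most $H^{-1/3}$. By Lemma A.5, for any set $\Omega$ there is a realisation with
$$\sum_i\gamma(B_i'\cap\Omega)\ge e^{-x}\gamma(\Omega)-o(1).\tag{7}$$

If $\kappa(q)\le\theta x$ for a fixed $\theta<1$, then
$$\log\frac q{q_*}\ge\frac d2\log\frac{1+j}{1+\theta^2j}\ge\frac{1-\theta^2}2H .$$
Hence every piece has mass $o(q)$, uniformly over such $q$.

*Assembling the modes.* Let $q\in\mathcal K$, fix $\xi\in(0,\frac14)$, and put $M=\lceil\xi^{-2}\rceil$. For $1\le l\le M$, let
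$$\mathcal I_l=\{i:\ q_i>0,\ (l-1)\xi\le\kappa(q_i)<l\xi\},\qquad\omega_l=\sum_{i\in\mathcal I_l}q_ie^{\kappa(q_i)}.$$
The remaining indices have total mass at most $e^{-1/\xi}\le\xi$, and we drop them.

Since $\sum_l\omega_l\le1$, we can cut $\mathbb R^d$ into $M$ parallel slabs of measures at least $(1-\xi)\omega_l+\xi/M$. Shave a layer of width $\varepsilon/2$ off each face. The slabs become $\varepsilon$-separated, and each loses mass at most $\varepsilon$.

In slab $l$, apply (7) with $x=(l+1)\xi$. For large $N$, we obtain finitely many $\varepsilon$-separated pieces of total mass at least
$$(1-\xi)\,\omega_l\,e^{-(l+1)\xi}\ge(1-3\xi)\sum_{i\in\mathcal I_l}q_i ,$$
each of mass at most $\xi\min_{i\in\mathcal I_l}q_i$.

Give pieces to each $i\in\mathcal I_l$ in turn until it holds mass at least $(1-4\xi)q_i$. It then holds at most $(1-3\xi)q_i$, so the pieces do not run out. The resulting vector $q'\le q$ is realisable, and $\|q-q'\|_1\le5\xi$. ∎

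### A.4 Proof of Theorem 4.3

*From volume to Gaussian measure.* Fix $\eta\in(0,\frac16)$ and a large $d$. Consider a periodic $w$-separated family of sets of volume at most one, each contained in a period cube. Scale it by a factor $\rho\to0$, so that $\varepsilon=\rho w$. The Gaussian measure of the union tends to the density of the family.

For small $\rho$, a scaled set that meets $\{|z|^2\ge(1-\eta/2)d\}$ has measure at most $\rho^d(2\pi)^{-d/2}e^{-(1-\eta)d/2}$. Its cost therefore satisfies
$$\kappa\ge w\sqrt{\tfrac d2\big(2\pi e^{1-\eta}-\rho^2\big)}\ge(1-\eta)\,wc_d.\tag{8}$$
The other sets have total measure at most $\eta$, since $d$ is large. We may keep finitely many sets at an arbitrarily small loss of measure.

*Upper bound in part 1.* Let $w=x/c_d$, and take a family of upper density $D$. Choose a large cube in which the density is close to $D$. Remove a layer of width $w$ along its boundary, and repeat the contents periodically. This gives a periodic family of density greater than $D-\eta$.

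Apply part 1 of Theorem 4.2 to the scaled sets that satisfy (8). Since $\kappa$ is decreasing, we get $D\le e^{-(1-\eta)x}+3\eta$.

*Lower bound in part 2.* Take a foam of wall density $\sigma$. We may assume $\sigma+4\le c_d$. Restrict it to a suitable large cube, add the boundary of the cube, and repeat periodically. The new foam has wall density at most $\sigma+2$.

Remove the open $(w/2)$-neighbourhood of the walls. What remains of the components is $w$-separated. For a compact set covered by finitely many Lipschitz images of $[0,1]^{d-1}$, Minkowski content equals $\mathcal H^{d-1}$ (Federer, 1969, 3.2.39). So for small $w$, the remaining density is at least $1-w(\sigma+3)$.

Take $w$ small enough that also $s:=wc_d\le\eta$. After scaling, we obtain a realisable $q$ with $\sum_iq_i\ge1-w(\sigma+4)\ge1-s$. Proposition A.1 and (8) give
$$1-w(\sigma+4)+(1-3\eta)(1-\eta)^2s\le1+\eta s .$$
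Hence $\sigma+4\ge(1-6\eta)c_d$.

*Constructions.* Let $r_d=\sqrt{d/(2\pi e)}$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. So a ball of radius $r_d$ has volume at most $1$, and its hyperplane sections have area at most $2$.

Use the tessellation of Section A.3 with $j=2\pi e(1+\eta)^4$. By Lemma A.5 and (F2), a given point is farther than $r_d/(1+\eta)$ from the centre of its cell with probability at most $e^{-\eta^2d/2}$.

For part 1, take $\varepsilon=x/c_d$ and intersect each core with the ball of radius $r_d$ about its centre. Each point is covered with probability at least $e^{-(1+\eta)^2x}-o(1)$. By the reverse Fatou lemma, some realisation has at least this upper density.

For part 2, note that the open $(\varepsilon/2)$-neighbourhood of the walls misses the cores. Let $\varepsilon\to0$ in Lemma A.5 and use Fatou's lemma. The expected wall area per unit volume is then at most $\sqrt{dj/2}=(1+\eta)^2c_d$.

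Cut each cell by the sphere of radius $r$ about its centre. By the coarea formula, some $r\in[r_d/(1+\eta),r_d]$ adds expected area $o(1)$ per unit volume. Cut the parts outside these spheres along the unit cubic grid, which adds at most $de^{-\eta^2d/2}$.

Now fix a cube of integer side at least $d$, and a realisation whose area in that cube is at most its expectation. The cube is divided into finitely many parts, each inside a ball of radius $r_d$ or a unit cube. Group them in order into cells of volume exactly one. This needs at most one cut of a part by a coordinate hyperplane for each cell, and each cut has area at most $2$. Repeating the cube periodically gives wall density at most $(1+\eta)^2c_d+O(1)$.

Since $\eta$ is arbitrary, both parts follow. ∎

### A.5 Proof of Theorem 5.1

The function $a_\lambda$ is nondecreasing and $1$-Lipschitz for the $\ell_1$ norm. It suffices to prove each part with a constant multiple of $\eta$.

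*Part 1.* The vector $q^0_i=\min(\widehat P(S_i),\Lambda p_i)$ is realisable, by passing to subsets of the sets $G^{-1}(S_i)$. For $\lambda\le\Lambda$,
$$\alpha_\lambda(P\Vert\widehat P)\le\sum_i\min\big(\lambda p_i,\widehat P(S_i)\big)=a_\lambda(q^0).$$
Theorem 4.2 gives $q'\le q^0$ in $\mathcal K$, within distance $\eta$ of $q^0$. Delete the entries with $\kappa(q_i')>1/\eta$, which have total mass at most $\eta$. The others satisfy $q_i'\le\Lambda p_i$, so (2) gives $\kappa(p_i)\le\kappa(q_i')+\eta$. Multiplying them by $e^{-\eta}$ produces a vector of $\mathcal K_p$ within $3\eta$ of $q^0$.

*Part 2.* Given $q\in\mathcal K_p$, delete the entries with $q_i<\eta p_i$ or $\kappa(p_i)>1/\eta$, and multiply the rest by $e^{-\eta}$. This loses mass at most $3\eta$. By (2), each remaining entry has cost at most $\kappa(p_i)+\eta$, so the new vector lies in $\mathcal K$. Theorem 4.2 gives a realisable $q'$ within $4\eta$ of $q$. The generator of Section 3.1 then has $\alpha_\lambda\ge a_\lambda(q')$.

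*Part 3.* Take sets realising $q'$, and replace them by compact subsets $A_i$ at a loss of at most $\eta$. Replace any null set among them by a distant ball, keeping the separation. Let $G(z)=Lz$, and let $P_i$ be $\widehat P$ conditioned on $LA_i$. The target $\sum_ip_iP_i$ has a density and $\Delta$-separated modes, and $\alpha_\lambda=\sum_i\min(\lambda p_i,\gamma(A_i))$. ∎

### A.6 Proofs of Corollaries 5.2 and 5.3

By Theorem 5.1, $\sup_G\alpha_\lambda=\max_{q\in\mathcal K_p}a_\lambda(q)+o(1)$. In this maximum we may assume $q_i\le\lambda p_i$. It is then a fractional knapsack problem with unit prices $e^{\kappa(p_i)}$, which are nondecreasing in $i$. Filling the modes in order is optimal, and total mass $\lambda\beta$ costs $\lambda C(\beta)$. This proves Corollary 5.2.

For Corollary 5.3, integrate the bounds of Theorem 5.1 using (1). All curves take values in $[0,\min(1,\lambda)]$, so the error is at most
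$$\int_{(0,\Lambda]}\min(\eta,\lambda)\,d\mu_f+\mu_f\big((\Lambda,\infty)\big).$$
This tends to $0$ as $\eta\to0$ and $\Lambda\to\infty$, by dominated convergence.

Finally, for $q\in\mathcal K_p$, Hölder's inequality gives
$$\sum_ip_i^\theta q_i^{1-\theta}\le\Big(\sum_ip_ie^{-\kappa(p_i)(1-\theta)/\theta}\Big)^\theta\Big(\sum_iq_ie^{\kappa(p_i)}\Big)^{1-\theta}.$$
The last factor is at most one. Both bounds are equalities when $q_i\propto p_ie^{-\kappa(p_i)/\theta}$ and the constraint is tight. ∎
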